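# Faster Rates in Tomography Via Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much active sampling can gain in X-ray tomography. A piecewise smooth function on $\mathbb R^d$ is estimated from $n$ noisy line integrals, and each line may be chosen after the earlier measurements are seen. The pieces have Hölder smoothness $\alpha$ and the edges have smoothness $\gamma\ge1$. In dimensions two and three the minimax squared error is, up to logarithms,
$$n^{-\min\{2\alpha/(2\alpha+d+1),\ \gamma/(d+1),\ 1/2\}}.$$
The third exponent is the cost of finding thin ribbons. For $\gamma\le 2$ we show that it disappears when ribbons are excluded. For planar $C^2$ cartoon images, the passive rate $n^{-2/5}$ of Candès and Donoho thus improves to $n^{-4/7}$, which is the rate for images with no edges. With smoother pieces it improves to $n^{-2/3}$. These gains require aiming individual rays: choosing only the projection angles adaptively never improves the exponent.

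## 1 Introduction

This paper studies the limits of active learning when a function is observed only through its line integrals. A passive scanner fixes its rays in advance. An active scanner uses what it has measured so far to aim the next ray. Each measurement costs time and radiation, so we would like to know how many measurements the feedback can save.

For point samples the question was posed by Castro, Willett and Nowak [6], following Korostelev [12]. They showed that feedback does not improve the rate for Hölder functions. For piecewise constant functions it improves the rate from $n^{-1/d}$ to nearly $n^{-1/(d-1)}$, because the complexity of such functions sits in a small part of the domain. Their upper bound excludes cusps and is not uniform over thin ribbons, which they regarded as limitations of their algorithm. Bull [3] obtained gains for other inhomogeneous classes under a detectability condition.

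This explanation does not carry over directly to tomography. An edge occupies little space, but a constant fraction of all lines cross it. The set that can be small is the set of lines *tangent* to the edge, and its size depends on the smoothness of the edge. We show that this is what governs the gain, and we find the optimal rates. The table gives some special cases, up to logarithmic factors.

| Images | Passive, or adaptive angles | Active |
|---|---|---|
| $d=2$, Lipschitz edges, $\alpha\ge 3/4$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $d=2$, $\alpha=\gamma=2$, ribbons allowed | $n^{-2/5}$ | $n^{-1/2}$ |
| $d=2$, $\alpha=\gamma=2$, no ribbons | $n^{-2/5}$ | $n^{-4/7}$ |
| $d=2$, $\alpha\ge3$, $\gamma=2$, no ribbons | $n^{-2/5}$ | $n^{-2/3}$ |
| $d=3$, $\alpha=\gamma=2$, with or without ribbons | $n^{-1/3}$ | $n^{-1/2}$ |

Two features are unlike the point sampling problem. Lipschitz edges allow no gain, and ribbons change the minimax exponent. In the last two rows the active rate equals $n^{-\gamma/(\gamma+d-1)}$, the passive rate for edges that are observed *directly* [13]. There, feedback pays the whole price of inverting the transform. Our upper bounds are uniform over the classes and need no lower bound on the size of the jumps.

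Passive rates for smooth functions in tomography are classical [13]. For planar images with $C^2$ edges, Candès and Donoho [5] found the exponent $2/5$ in the white noise model. That singularities are seen by tangent lines is a basic fact of microlocal analysis [15].

Adaptive acquisition is widely studied in applied work. Barkan, Weill, Dekel and Averbuch [1] use ridgelet analysis to select lines that capture edges. Other approaches include sequential Bayesian design [4, 10], reinforcement learning of angles [17] and edge-aligned beam placement [7]. The idea of aiming at edges is present in this literature, with numerical evidence of its value. To our knowledge, no faster minimax rate, and no matching lower bound, has been proved for adaptive tomography.

Section 2 sets up the model, and Section 3 gives the lower bounds. Section 4 describes two strategies that attain them. Section 5 discusses what remains open. The proofs are in the appendices.

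## 2 Problem Statement

Let $d\ge2$, and let $D$ be the closed unit ball of $\mathbb R^d$. A line is a pair $X=(\theta,y)$ with $|\theta|=1$ and $y\in\theta^\perp$. The X-ray transform of $f$ is
$$Rf(\theta,y)=\int_{\mathbb R} f(y+s\theta)\,ds .$$
We assume (A1), (A2) and one version of (A3).

**(A1)** We observe $Y_i=Rf(X_i)+W_i$ for $i=1,\dots,n$.

**(A2)** Each $W_i$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $X_i$ and of the past.

**(A3.1) Passive learning.** The lines may be random, but they are all chosen before any observation is made.

**(A3.2) Adaptive angles.** The line $X_i=(\theta_i,y_i)$ may depend on the past. Given the past and $\theta_i$, the offset $y_i$ has a density on $\theta_i^\perp$ that is bounded by a fixed constant.

**(A3.3) Active learning.** The line $X_i$ is an arbitrary randomized function of $\{X_j,Y_j\}_{j<i}$.

Model (A3.2) describes a scanner that chooses its views freely but uses a broad beam.

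Fix $L\ge1$, $M\ge2$, $\alpha>0$ and $\gamma\ge1$. Let $k$ be the largest integer strictly below $\alpha$. The Hölder class $\Sigma(L,\alpha)$ consists of the functions whose derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $L$. Write $x=(x',x_d)$. A **fragment** is the image of a set $\{x:x_d<b(x')\}$, with $b\in\Sigma(L,\gamma)$, under an orthogonal map.

**Definition 1.** The **piecewise smooth** class $\mathrm{PS}(\alpha,\gamma)$ consists of the functions
$$f=g_0+\sum_{m=1}^M g_m\mathbf 1_{B_m},$$
where the $B_m$ are fragments and the $g_m\in\Sigma(L,\alpha)$ are supported in $D$.

The edges of such a function may cross, touch in cusps, or bound arbitrarily thin ribbons.

**Definition 2.** The **ribbon-free** class $\mathrm{RF}(\alpha,\gamma)$ consists of the functions $f=g_0+g_1\mathbf 1_B$ with $g_0,g_1$ as above, where $B$ coincides with some fragment on the ball of radius $1/L$ about each point of $\partial B$.

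A partition of unity shows that $\mathrm{RF}(\alpha,\gamma)\subset\mathrm{PS}(\alpha,\gamma)$ after $L$ and $M$ are enlarged. Up to scaling, $\mathrm{RF}(2,2)$ contains the star-shaped cartoons of [5].

For a class $\mathcal F$, the minimax risk is
$$\mathcal R_n(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f_n-f\|^2 .$$
The norm is that of $L_2(\mathbb R^d)$, and the infimum is over estimators and sampling strategies. A superscript indicates the version of (A3).

Constants may depend on $d,\alpha,\gamma,L,M,\sigma$ and on the bound in (A3.2). We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ when a fixed power of $\log n$ is also allowed. All statements are for large $n$. Set
$$\kappa_s=\frac{2\alpha}{2\alpha+d+1}.$$

## 3 Fundamental Limits

### 3.1 Passive Learning and Adaptive Angles

We begin with the benchmark. Its passive part is in line with [5, 13]. The point of the statement is that adaptive angles do no better.

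**Proposition 1.** *Let $\mathcal F$ be either class. Under (A3.1) or (A3.2),*
$$\mathcal R_n(\mathcal F)\gtrsim\max\big\{n^{-\kappa_s},\ (n\log n)^{-\gamma/(2\gamma+d-1)}\big\}.$$
*For $\gamma\le2$, a passive strategy attains this bound up to logarithmic factors.*

### 3.2 Active Learning

**Theorem 1.** *Let $\mathcal F$ be either class. Then:*

*(i) $\mathcal R_n^{\rm active}(\mathcal F)\gtrsim n^{-\kappa_s}$;*

*(ii) $\mathcal R_n^{\rm active}(\mathcal F)\gtrsim(n\log^3n)^{-\gamma/(d+1)}$ if $\gamma\le2$;*

*(iii) $\mathcal R_n^{\rm active}(\mathrm{PS}(\alpha,\gamma))\gtrsim(n\log n)^{-1/2}$.*

To see where (ii) comes from, perturb an edge by $\rho^{-(d-1)}$ bumps of width $\rho$ and height $\rho^\gamma$. A well-aimed ray sees a signal of size $\rho$ from one bump, so each bump needs $\rho^{-2}$ measurements. One must also prevent a single ray from testing many bumps at once. We do this by placing the bumps on a random surface that no line follows for long.

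Bound (iii) has a different cause. A flat ribbon of width $w$ gives a strong signal on only about a fraction $w^2$ of all lines, and feedback is of no use until the ribbon has been found. The lower bounds are proved in Appendix A.

## 4 Learning Strategies

Give the set of lines the measure $d\lambda=d\theta\,dy$, where $d\theta$ is the uniform probability on the sphere. Let $\mathcal X$ be the set of lines that meet $2D$.

Both strategies use the following tool, which compares squared errors on different sets of lines. It trades the number of locations against the number of repetitions on a geometric scale. This device is known in property testing as Levin's work investment strategy [8].

**Lemma 1.** *Let $u$ be a bounded function on lines that can be queried with conditionally centered, uniformly sub-Gaussian noise. Let $U\subset\mathcal X$ and $N^{-2}\le\tau\le1$. Let $\mathcal V$ be a finite family of pairs $(S,v)$, where $S\subset U$, the functions $v$ are uniformly bounded, and $\log|\mathcal V|\le N^{C}$. Put*
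$$E(S,v)=\int_S(u-v)^2\,d\lambda .$$
*With $O\big(\lambda(U)\tau^{-1}\log(N|\mathcal V|)\log^2N\big)$ queries, one can select a pair that, with probability at least $1-N^{-3}$, satisfies*
$$E(\hat S,\hat v)\lesssim\min_{\mathcal V}E+\tau\log N .$$

The proof is in Appendix B.

### 4.1 A Strategy for Piecewise Smooth Functions

We estimate the low frequencies of $f$ by filtered backprojection. Each higher frequency band is then treated separately, in two steps.

**Search.** In a given band, the transform is concentrated near the tangent lines of the edges. We do not know these lines, and the edges may be invisible at lower frequencies. We therefore search *within the band*. For $\ell=1/2,1/4,\dots$ we select about $\ell^{-(d-1)}$ plates of diameter $\ell$ and thickness $\ell^\gamma$, and keep only the lines that graze them. Lemma 1 ensures that the discarded lines carry little energy.

The retained set has measure about $\ell^{2\gamma-2}$, so the cost of a step is proportional to $\ell^{2\gamma-2}\ell^{-(d-1)}$. The last step dominates when $\gamma<(d+1)/2$, and the first step dominates when $\gamma>(d+1)/2$. This is the transition between (ii) and (iii) in Theorem 1.

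**Fit.** On the retained lines we fit a model with locally flat edges. We set the estimate to zero on the other lines and invert the transform in the band.

**Theorem 2 (Main Active Learning Theorem).** *Suppose that $d\le3$ or that $\gamma\le2$. Then*
$$\mathcal R_n^{\rm active}(\mathrm{PS}(\alpha,\gamma))\lessapprox n^{-\min\{\kappa_s,\ \gamma/(d+1),\ 1/2\}}.$$

The proof is in Appendix C.

### 4.2 A Strategy for Ribbon-Free Functions

Without ribbons, an edge that matters at a fine scale can also be detected at every coarser scale. We can then replace the search by **tracking**. We measure the jump of $f$ across thin plates, and place the plates of the next scale along the edge just found. Sequential tracking of an edge from point samples goes back at least to Hall and Molchanov [9].

Where the jump has size $\mu$, tracking locates the edge to within about $\varepsilon/\mu^2$, where $\varepsilon$ is the target risk. This is exactly the accuracy needed. The fit step then has to estimate only the size of the jump.

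**Theorem 3.** *For $d\ge2$ and $1\le\gamma\le2$,*
$$\mathcal R_n^{\rm active}(\mathrm{RF}(\alpha,\gamma))\lessapprox n^{-\min\{\kappa_s,\ \gamma/(d+1)\}}.$$

The proof is in Appendix D. By Theorem 1, the rates in Theorems 2 and 3 are optimal up to logarithmic factors. In the plane, the two classes have different exponents whenever $\alpha>3/2$ and $3/2<\gamma\le2$.

## 5 Final Remarks and Open Questions

The principle of [6], that active learning exploits concentrated complexity, survives in tomography if concentration is measured in the space of lines. Two costs must then be paid: describing the edge, and finding the lines that see it.

The upper bounds use only sub-Gaussian noise, so they also apply to photon counting. Let $f\ge0$, and suppose a photon sent along $X$ is detected with probability $e^{-Rf(X)}$. If $Z$ photons are lost before the first detection, then $\sum_{j=1}^Z1/j$ is sub-Gaussian with mean $Rf(X)$. Each query uses a bounded expected number of photons, so $n$ may be read as the dose.

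Several questions remain open.

- We have not determined the powers of $\log n$.
- The strategies assume known class parameters and search exhaustively over large families. Efficient versions would be valuable.
- For $\gamma>2$ we have not determined the rate of the ribbon-free class in general, nor that of the piecewise smooth class when $d\ge4$.

## A Proof of Theorem 1 and of the Lower Bound in Proposition 1

We use Assouad's method [16] in the following form.

**Lemma 2.** *Let $f_\omega=f_*+\sum_{k=1}^K\omega_k\varphi_k$ for $\omega\in\{0,1\}^K$. Suppose the $\varphi_k$ have disjoint supports and $\|\varphi_k\|^2\ge v$. If a sampling strategy satisfies*
$$\mathbb E_\omega\sum_{i=1}^n\sum_{k=1}^K R\varphi_k(X_i)^2\le\sigma^2K\quad\text{for all }\omega,\tag{1}$$
*then every estimator has maximal risk at least $Kv/8$. If $K=1$, it suffices to check (1) for $\omega=0$.*

*Proof.* Let $\omega^k$ be $\omega$ with coordinate $k$ flipped. The sampling kernels cancel in the likelihood ratio, so
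$$\mathrm{KL}(P_\omega\|P_{\omega^k})=\frac1{2\sigma^2}\,\mathbb E_\omega\sum_iR\varphi_k(X_i)^2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\omega,P_{\omega^k})$ over $k$ is at most $1/2$. On the support of $\varphi_k$, the risks under $\omega$ and $\omega^k$ sum to at least $(v/2)(1-\mathrm{TV})$. Sum over $k$ and average over $\omega$. The last assertion follows from the symmetry of total variation. □

**Smooth bumps.** Place $K\asymp\rho^{-d}$ smooth bumps of width $\rho$ and height $c\rho^\alpha$ on a grid in $D/2$. A line meets $O(1/\rho)$ of them, so $\sum_k(R\varphi_k)^2\lesssim\rho^{2\alpha+1}$. Hence (1) holds for every strategy with $\rho\asymp n^{-1/(2\alpha+d+1)}$. Since $Kv\asymp\rho^{2\alpha}$, this proves (i) and the first term of Proposition 1.

**Edge bumps.** Fix a nonnegative $g_*\in\Sigma(L,\alpha)$ that is supported in $D$ and equals a positive constant on $\frac34D$. Let $I=[0,1/(4\sqrt d)]^{d-1}$ and $w=\rho^\gamma$. Choose $K\asymp\rho^{-(d-1)}$ disjointly supported smooth bumps $\beta_k\ge0$ in $I$, of width $\rho$ and height $cw$. For small $c$, all sums of distinct bumps lie in $\Sigma(L/2,\gamma)$.

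Given a base $b_0\in\Sigma(L/2,\gamma)$ with $|b_0|\le1/4$, put
$$f_*=g_*\mathbf 1\{x_d<b_0(x')\},\qquad \varphi_k=g_*\mathbf 1\{b_0(x')\le x_d<b_0(x')+\beta_k(x')\}.$$
All the $f_\omega$ belong to both classes, and $Kv\asymp w$. The $\varphi_k$ are supported in the layer
$$E=\{x:\ x'\in I,\ 0\le x_d-b_0(x')\le w\}.$$

**Lemma 3.** *Let $1\le\gamma\le2$ and $\rho=2^{-J}$. There is a base $b_0$ such that every line meets $E$ in a set of length $O(J^3\rho)$.*

*Proof.* We use a moment argument of the kind used for local times of random processes [2]. Let $\phi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^{d-1}$, and supported in $[-1,1]^{d-1}$. Let the $\zeta_{jk}$ be independent and uniform on $[-1,1]$, and put
$$b_0(x')=\frac cJ\sum_{j=0}^J2^{-j\gamma}\sum_{k\in\mathbb Z^{d-1}}\zeta_{jk}\,\phi(2^jx'-k).$$
For small $c$ this is an admissible base, and it is $1$-Lipschitz. A line of slope greater than $2$, or a vertical line, therefore spends length $O(w)$ in $E$.

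Any other line that meets $E$ has the form $s\mapsto(p+se,\ a+a's)$, with $p\in I$, $|e|=1$, $|a|\le1$ and $|a'|\le2$. Only $|s|\le1$ is relevant. Let $\mathcal E_s$ be the event $|b_0(p+se)-a-a's|\le2w$, and let $Z=\int_{-1}^1\mathbf 1_{\mathcal E_s}\,ds$.

Fix $s_1,\dots,s_q$, and let $h=\min\{1,\min_{i<q}|s_q-s_i|\}$. If $h\ge C\rho$, there is a term of $b_0$ with $2^{-j}\asymp h$ whose bump equals $1$ at $p+s_qe$ and vanishes at the other $q-1$ points. Conditioning on all the other coefficients gives
$$P(\mathcal E_{s_1}\cap\dots\cap \mathcal E_{s_q})\le P(\mathcal E_{s_1}\cap\dots\cap \mathcal E_{s_{q-1}})\,\min\{1,\ CJwh^{-\gamma}\}.$$
After the constant is enlarged, this is also trivially true for $h<C\rho$.

The last factor has integral $O(qJ^2\rho)$ over $s_q$. By induction, $\mathbb EZ^q\le q!\,(CJ^2\rho)^q$, and so $P(Z>xJ^2\rho)\le2e^{-cx}$.

A $w/10$-net of the parameters $(p,e,a,a')$ has $e^{O(J)}$ elements. Hence some realization satisfies $Z\lesssim J^3\rho$ on the whole net. Passing from a line to its neighbor in the net changes $b_0(p+se)-a-a's$ by at most $w$. The lemma follows. □

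With this base, every line satisfies
$$\sum_k(R\varphi_k)^2\le\Big(\max_kR\varphi_k\Big)\sum_kR\varphi_k\lesssim J^3\rho^2 .$$
So (1) holds with $\rho\asymp(n\log^3n)^{-1/(d+1)}$. This proves (ii).

**Ribbons.** Let $\varphi_{\nu,s}=g_*\mathbf 1\{s\le x\cdot\nu<s+w\}$, which belongs to $\mathrm{PS}(\alpha,\gamma)$. Draw $\nu$ uniformly from the sphere and $s$ uniformly from $[-\frac14,\frac14]$.

Fix a line, and put $a=|\theta\cdot\nu|$. Given $\nu$, the value of $R\varphi_{\nu,s}$ on this line is nonzero with probability $O(a+w)$, and it is always $O(w/(a+w))$. Its mean square is therefore
$$O\big(\mathbb E\,w^2/(a+w)\big)=O(w^2\log(1/w)).$$
Now run any strategy on $f=0$. By Fubini's theorem, some $(\nu,s)$ satisfies
$$\mathbb E_0\sum_iR\varphi_{\nu,s}(X_i)^2\lesssim nw^2\log(1/w).$$
Lemma 2 with $K=1$ and $v\asymp w\asymp(n\log n)^{-1/2}$ proves (iii).

**Passive designs and adaptive angles.** Use the edge bumps, with a base equal to $c|x'|^2/2$ near $I$. Along the line through $x\in E$ with direction $\theta$, the height above this paraboloid is a polynomial of degree at most two. Its derivative at $x$ is $a=\theta_d-c\,\theta'\cdot x'$.

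The set where this height lies in $[0,w]$ is one interval, or two intervals of equal length. By Markov's inequality for polynomials, that length is $O(w/|a|)$. Hence, uniformly in $\theta$,
$$\int\sum_kR\varphi_k(\theta,y)^2\,dy\lesssim\int R\mathbf 1_E(\theta,y)^2\,dy\lesssim\int_E\min\{1,w/|a|\}\,dx\lesssim w^2\log(1/w).$$
For the last step, note that if $|\theta'|\ge1/2$ then $a$ has a bounded density when $x'$ is uniform on $I$. If $|\theta'|<1/2$ then $|a|\ge1/2$.

Under (A3.2), the left side of (1) is thus $O(nw^2\log(1/w))$. Under (A3.1), translate the edge by a uniform random vector in $D/8$. The offset of any fixed line relative to the edge then has a bounded density. Since the design does not depend on $f$, the same bound holds for some translation.

In both cases we may take $\rho\asymp(n\log n)^{-1/(2\gamma+d-1)}$. This gives the second term of Proposition 1. □

## B Proof of Lemma 1

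Rescale so that $|u-v|\le1$, and put $m=\lambda(U)$. If $m\le\tau$, any pair will do. Otherwise let $K$ be the least integer with $4^{-K}\le\tau/m$.

For each $0\le k\le K$, draw $\lceil C4^{-k}(m/\tau)\log(N|\mathcal V|)\rceil$ lines uniformly from $U$. Query each of them $\lceil C4^k\log N\rceil$ times. The total cost is as stated. With probability at least $1-N^{-3}/2$, every average $\bar u$ at level $k$ is within $2^{-k-1}$ of $u$, for all $k$.

For a pair $(S,v)$, let $\hat p_k$ be the fraction of level-$k$ lines that lie in $S$ and satisfy $|\bar u-v|>2^{-k}$. Let $p(s)=\lambda(S\cap\{|u-v|>s\})/m$. By Bernstein's inequality and a union bound, outside a further event of probability $N^{-3}/2$,
$$\tfrac12p(2^{1-k})-4^k\tau/m\ \le\ \hat p_k\ \le\ 2p(2^{-k-1})+4^k\tau/m$$
for all pairs and all $k$.

For $0\le z\le1$ we have
$$\sum_{k=0}^K4^{-k}\mathbf 1\{z>2^{-k-1}\}\le6z^2,\qquad z^2\le16\sum_{k=0}^K4^{-k}\mathbf 1\{z>2^{1-k}\}+4^{1-K}.$$
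Therefore $\hat E=m\sum_k4^{-k}\hat p_k$ satisfies both $\hat E\lesssim E+\tau\log N$ and $E\lesssim\hat E+\tau\log N$. Select a minimizer of $\hat E$. □

## C Proof of Theorem 2 and of the Upper Bound in Proposition 1

Let $\kappa\le\kappa_s$ be the exponent to be attained. We work with a nominal budget $N$, and put
$$\varepsilon=N^{-\kappa},\qquad r=\varepsilon^{1/(2\alpha)},\qquad\Lambda=\log^3N .$$
Since $\kappa\le\kappa_s$,
$$r^{-(d+1)}/\varepsilon\le N.\tag{2}$$
We construct a strategy that always makes $\lessapprox N$ queries and has risk $\lessapprox\varepsilon$. Taking $N=n/\log^Cn$ then proves the claim. A quantity is called *negligible* if it is $O(N^{-p})$ for every $p$.

Sections C.1 and C.2 assume only (2) and $1\le\gamma\le2$. They are used again in Appendix D.

### C.1 Reduction to one frequency band

The Fourier transform of $Rh(\theta,\cdot)$ is the restriction of $\hat h$ to $\theta^\perp$ [14]. It follows that
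$$\|Rh\|_\lambda^2=c_d\int|\hat h(\xi)|^2|\xi|^{-1}d\xi,\qquad\langle f,\eta\rangle=\langle Rf,R^\sharp\eta\rangle_\lambda .\tag{3}$$
Here $\eta$ is a Schwartz function and $R^\sharp\eta=c_d'|\nabla_y|R\eta$. Also $\|R^\sharp\eta\|_\lambda^2\asymp\int|\xi||\hat\eta|^2d\xi$.

Call a function $a$ **$s$-smooth** if its derivatives of each order $k\ge0$ are bounded by $C^{k+1}(k!)^2s^{-k}$. Compactly supported $1$-smooth cutoffs and partitions of unity exist [11]. A product of two $s$-smooth functions is $s$-smooth.

Let $a$ be $s$-smooth and supported in $2D$, and let $H$ be a half-space. Integrating by parts $k$ times in a direction parallel to $\partial H$, and optimizing over $k$, gives
$$|\widehat{a\mathbf 1_H}(\xi)|\lesssim\exp\big(-c\sqrt{s|\xi_H|}\,\big),\tag{4}$$
where $\xi_H$ is the component of $\xi$ parallel to $\partial H$. The same bound holds for $\hat a$, with $\xi$ in place of $\xi_H$.

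Let $\hat\Phi$ be radial and $1$-smooth, equal to $1$ on $D$ and supported in $2D$. Put
$$\Phi_\delta=\delta^{-d}\Phi(\cdot/\delta),\qquad\Psi_\delta=\Phi_\delta-\Phi_{2\delta},\qquad\Delta_\delta f=\Psi_\delta*f .$$
By (4), $|\Psi_\delta(x)|\lesssim\delta^{-d}e^{-c\sqrt{|x|/\delta}}$. The spectrum of $\Delta_\delta f$ lies in the band $1/(2\delta)\le|\xi|\le2/\delta$. For $h$ with spectrum in this band, (3) gives
$$\|Rh\|_\lambda^2\asymp\delta\|h\|^2.\tag{5}$$

Let $\delta_+$ be the largest power of two not exceeding $r/\Lambda$. The *fine scales* are the powers of two in $[\varepsilon,\delta_+)$.

**Low frequencies.** Draw $N$ lines uniformly from $\mathcal X$. By (3), the average of $\lambda(\mathcal X)\,Y_i\,R^\sharp[\Phi_{\delta_+}(x-\cdot)](X_i)$ is an unbiased estimate of $\Phi_{\delta_+}*f(x)$. Its variance is $O(\delta_+^{-(d+1)}/N)$, which is $\lessapprox\varepsilon$ by (2).

**Very high frequencies.** The sum of $\Phi_{\delta_+}*f$ and all the fine bands is $\Phi_{\delta_-}*f$, for some $\delta_-\le\min\{r,2\varepsilon\}$. Since $\|f(\cdot+z)-f\|^2\lesssim|z|+|z|^{\min(2\alpha,2)}$, we have $\|f-\Phi_{\delta_-}*f\|^2\lesssim\varepsilon$.

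**Fine scales.** Fix a fine scale $\delta$, and write
$$\Delta=\Delta_\delta,\qquad u=R\Delta f,\qquad\tau=\varepsilon\delta,\qquad t=\min\{r,\ \tau^{1/(2\gamma)}\}.$$
Note that $t\ge\varepsilon$ and $t^\gamma\le\delta$.

One query to $Rf$ simulates one query to $u$. To do this, draw $z$ with density $|\Psi_\delta|/\|\Psi_\delta\|_1$, translate the line by $-z$, and multiply the response by $\|\Psi_\delta\|_1\operatorname{sign}\Psi_\delta(z)$. The resulting noise is centered and uniformly sub-Gaussian. The function $u$ is bounded, and its energy outside $\mathcal X$ is negligible.

It now suffices to produce, with $\lessapprox N$ queries and with probability at least $1-N^{-2}$, a function $\hat u$ such that
$$\|\hat u-u\|_\lambda^2\lessapprox\tau.\tag{6}$$
Indeed, by (5), the least squares preimage of $\hat u$ in the band then estimates $\Delta f$ with squared error $\lessapprox\varepsilon$. Add these $O(\log N)$ estimates to the low frequency estimate. Restrict the sum to $D$, and clip it to the known range of $f$. The result has risk $\lessapprox\varepsilon$.

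### C.2 Approximation and tangent lines

Let $\{\chi_A\}$ be a nonnegative $r$-smooth partition of unity on a grid of mesh $r$, with each support a cube of side $2r$. An **amplitude** is a sum $G=\sum_A\chi_Ap_A$ over at most $Cr^{-(d-1)}$ cubes contained in $\frac32D$. The $p_A$ are polynomials of degree less than $\alpha$, with coefficients bounded by $C$. Every amplitude is $r$-smooth.

Let $\gamma>1$, and let $B$ be a fragment with unit normal $\nu(\cdot)$. Define $\mathrm{Tan}(B,\ell)$ as the set of lines $(\theta,y)$ that pass within distance $\ell^\gamma$ of some point $z\in\partial B\cap3D$ with $|\theta\cdot\nu(z)|\le\ell^{\gamma-1}$.

**Lemma 4.** *Let $\delta$ be a fine scale.*

*(a) For each $f\in\mathrm{PS}(\alpha,\gamma)$ there are amplitudes $G_m$ with $\|\Delta(f-\sum_mG_m\mathbf 1_{B_m})\|^2\lesssim\varepsilon$.*

*(b) There is a family $\mathcal H$ of uniformly bounded functions supported in $2D$, with $\log|\mathcal H|\lessapprox t^{-(d-1)}$, such that $\min_{h\in\mathcal H}\|\Delta(f-h)\|^2\lesssim\varepsilon$ for every $f\in\mathrm{PS}(\alpha,\gamma)$.*

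*(c) Suppose that $\gamma>1$ and $\Lambda^2\delta/t\le\ell^{\gamma-1}\le1$. For every amplitude $G$ and every fragment $B$, the energy of $R\Delta(G\mathbf 1_B)$ outside $\mathrm{Tan}(B,\ell)$ is $O(\tau)$.*

*Proof.* (a) Replace each $g_m$, including $g_0$, by $\sum_A\chi_Ap_A$. Here $p_A$ is its Taylor polynomial at the center of $A$, and the sum is over the cubes that meet $D$. The uniform error is $O(r^\alpha)=O(\sqrt\varepsilon)$.

Since $r/\delta\ge\Lambda$, the bound (4) shows that each $\Delta(\chi_Ap_A)$ is negligible. We may therefore drop $g_0$, and for each $m$ all the cubes that miss $\partial B_m$. Only $O(r^{-(d-1)})$ cubes remain.

(b) Work in coordinates in which $B=\{x_d<b(x')\}$. Let $\{\chi_Q\}$ be a nonnegative $t$-smooth partition of unity of mesh $t$ on $\mathbb R^{d-1}$. Let $H_Q$ be the half-space below the Taylor polynomial of $b$ at the center of $Q$. Define
$$h_{G,B}(x)=G(x)\sum_Q\chi_Q(x')\mathbf 1_{H_Q}(x).$$

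The difference $e=G\mathbf 1_B-h_{G,B}$ is bounded, and it is supported where $|x_d-b(x')|\lesssim t^\gamma$. Thus $\|\Delta e\|_1\lesssim t^\gamma$. Also $\|\Delta e\|_\infty\lesssim t^\gamma/\delta$, because $\int\sup_{x_d}|\Psi_\delta|\,dx'\lesssim1/\delta$. Hence
$$\|\Delta(G\mathbf 1_B-h_{G,B})\|^2\lesssim t^{2\gamma}/\delta\le\varepsilon.\tag{7}$$

The function $h_{G,B}$ is specified by a list of $O(r^{-(d-1)})$ cubes and by $O(t^{-(d-1)})$ bounded real parameters, including the orthogonal map. Discretizing these parameters at mesh $N^{-C}$ changes the function by at most $1/N$ in $L_2$. Let $\mathcal H$ consist of the sums of $M$ discretized functions. Then (a) and (7) give the claim.

(c) The hypothesis, together with $t^\gamma\le\delta$, gives
$$t\ge\Lambda^2\delta,\qquad\ell\ge t,\qquad\ell^\gamma\ge\Lambda^2\delta .$$
By (5) and (7) we may replace $G\mathbf 1_B$ by $h_{G,B}$. Its filtered transform has negligible energy outside $\mathcal X$. It is a sum of polynomially many terms $a\mathbf 1_H$, where $a=G\chi_Q$ is $t$-smooth and $H=H_Q$ has normal $\nu_Q$. So it suffices to show that each $R\Delta(a\mathbf 1_H)$ is uniformly negligible off $\mathrm{Tan}(B,\ell)$.

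*Direction.* For $\xi\perp\theta$ we have $|\xi_H|\ge|\theta\cdot\nu_Q|\,|\xi|$. By (4) and Fourier inversion on $\theta^\perp$, the term is negligible unless $|\theta\cdot\nu_Q|\le\Lambda\delta/t$.

*Position.* The value $\Delta(a\mathbf 1_H)(x)$ is negligible if $x$ is farther than $\Lambda\delta$ from the support of $a$. If $x$ is farther than $\Lambda\delta$ from $\partial H$, the value differs negligibly from $\mathbf 1_H(x)\Delta a(x)$, which is negligible by (4). The part of a line outside $2D$ contributes negligibly, by the decay of $\Psi_\delta$. So the term is negligible unless the line contains a point $x$ within $\Lambda\delta$ of both the support of $a$ and $\partial H$.

Suppose both exceptions occur, and put $z=(x',b(x'))$. The point $x'$ is within $O(t)$ of the center of $Q$. For large $N$ we get $z\in3D$ and
$$|x-z|\le C(\Lambda\delta+t^\gamma)\le\ell^\gamma,\qquad|\theta\cdot\nu(z)|\le\Lambda\delta/t+Ct^{\gamma-1}\le\ell^{\gamma-1}.$$
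The line therefore belongs to $\mathrm{Tan}(B,\ell)$. □

**Lemma 5.** *Let $\gamma>1$ and $t\le\ell\le1$. There is a family $\mathcal T_\ell$ of sets of lines, each of measure $O(\ell^{2\gamma-2})$, with $\log|\mathcal T_\ell|\lessapprox\ell^{-(d-1)}$ and with the following property. For any $M$ fragments, some member of $\mathcal T_\ell$ contains $\bigcup_m\mathrm{Tan}(B_m,\ell)$.*

*Proof.* Cover the sets $\partial B_m\cap3D$ by $O(\ell^{-(d-1)})$ patches of diameter $\ell$. For each patch, take one of its points and the normal there, and round them to $(z,\nu)$ in fixed nets of mesh $\ell^\gamma$.

A line of $\mathrm{Tan}(B_m,\ell)$ that arises from this patch has $|\theta\cdot\nu|\le C\ell^{\gamma-1}$. It also meets the plate
$$\{x:\ |x-z|\le C\ell,\ |(x-z)\cdot\nu|\le C\ell^\gamma\}.$$
These directions have probability $O(\ell^{\gamma-1})$. For each of them, the projection of the plate on $\theta^\perp$ has volume $O(\ell^{d-2+\gamma})$. The lines that satisfy both conditions thus have measure $O(\ell^{d-3+2\gamma})$.

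Let $\mathcal T_\ell$ consist of all unions of at most $C\ell^{-(d-1)}$ such sets. □

### C.3 The strategy

Lowering $\gamma$ enlarges the class, up to a change in $L$. We may therefore assume that $\gamma\le\min\{2,(d+1)/2\}$, and take $\kappa=\min\{\kappa_s,\gamma/(d+1)\}$. Under the hypothesis of Theorem 2, this is the required exponent.

**Search.** If $\Lambda^2\delta/t>1$, put $U=\mathcal X$. This is always the case when $\gamma=1$.

Otherwise let $\ell_*$ be the smallest power of two with $\ell_*^{\gamma-1}\ge\Lambda^2\delta/t$, so that $t\le\ell_*\le1$. Put $U_1=\mathcal X$. For $\ell=1/2,1/4,\dots,\ell_*$, apply Lemma 1 on $U_{2\ell}$ to the pairs $(U_{2\ell}\setminus T,\,0)$ with $T\in\mathcal T_\ell$. If $\hat T$ is selected, put $U_\ell=U_{2\ell}\cap\hat T$. Finally put $U=U_{\ell_*}$.

By (5), Lemma 4(a), Lemma 4(c) and Lemma 5, each $\mathcal T_\ell$ contains a set $T$ with $\int_{T^c}u^2\,d\lambda\lesssim\tau$. This holds whatever the earlier selections were. Each step therefore discards energy $O(\tau\log N)$. In both cases,
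$$\int_{U^c}u^2\,d\lambda\lessapprox\tau,\qquad\lambda(U)\lessapprox\delta^2/t^2 .$$

**Fit.** Apply Lemma 1 to the pairs $(U,R\Delta h)$ with $h\in\mathcal H$. If $\hat h$ is selected, put $\hat u=\mathbf 1_UR\Delta\hat h$. By (5) and Lemma 4(b), the bound (6) holds unless one of the $O(\log N)$ applications of Lemma 1 fails.

**Cost.** The bounds on the measures of $U_\ell$ and $U$ hold even if a selection fails. The search step at level $\ell$ costs $\lessapprox\ell^{2\gamma-2}\ell^{-(d-1)}/\tau$. Because $2\gamma\le d+1$, this is largest at $\ell=\ell_*$.

Since $\ell_*\ge t$, each search step and the fit cost, up to logarithms, at most
$$\frac{\delta^2}{t^2}\cdot\frac{t^{-(d-1)}}{\varepsilon\delta}=\frac{\delta}{\varepsilon\,t^{d+1}}.$$
If $t=r$, this is at most $N$ by (2). Otherwise it equals
$$\varepsilon^{-(d+1)/\gamma}\,(\varepsilon/\delta)^{(d+1)/(2\gamma)-1}\le\varepsilon^{-(d+1)/\gamma}\le N.$$
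This proves Theorem 2. □

**The passive upper bound.** Take $\kappa=\min\{\kappa_s,\gamma/(2\gamma+d-1)\}$, omit the search, and fit on $U=\mathcal X$. The design is then passive. Its cost is
$$\lessapprox\ \varepsilon^{-2}\max\{r^{-(d-1)},\ \varepsilon^{-(d-1)/\gamma}\}.$$
The second term contributes at most $N$. If $\alpha>1$, the first term is no larger than the second. If $\alpha\le1$, then $r^2\le\varepsilon$, and the first term contributes at most $N$ by (2). This completes the proof of Proposition 1. □

## D Proof of Theorem 3

Theorem 2 covers all exponents up to $1/2$. So assume that $d=2$ and $\kappa>1/2$. Lowering $\alpha$ or $\gamma$, we may assume that $\kappa=\kappa_s=\gamma/3$. In the notation of Appendix C,
$$\tfrac32<\gamma\le2,\qquad\alpha=\frac{3\gamma}{6-2\gamma}\le2\gamma-1,\qquad N=r^{-3}/\varepsilon=\varepsilon^{-3/\gamma}.$$

Write $f=g_0+g_1\mathbf 1_B$. Let $P$ be a disc or a rectangle of diameter $O(r)$, and let $P'$ be its dilate by a fixed factor. Taylor's theorem and the equivalence of norms on polynomials give
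$$\sup_{P'}|g_1|\lesssim\sup_P|g_1|+\sqrt\varepsilon.\tag{8}$$

### D.1 Tracking the edge

For each power of two $\delta\in[\varepsilon,r]$, put
$$\ell=\max\{\delta,\ r\delta^{1/3}\},\qquad\mu=\sqrt{\varepsilon/\delta}.$$
Since $r^3=\varepsilon^{3/\gamma-1}$, we have
$$\delta\le\ell\le r,\qquad\ell^\gamma\le\delta,\qquad\ell^{-3}\mu^{-2}\le N,\qquad\sqrt\varepsilon\le\sqrt r\,\mu.\tag{9}$$
Call $x\in\partial B$ **$\delta$-visible** if $|g_1|\ge\mu$ somewhere within distance $\delta$ of $x$. A $\delta$-visible point is also $2\delta$-visible.

**Frames.** A frame is a system of orthonormal coordinates $(s_1,s_2)$ with an arbitrary origin. It carries two plates
$$P^\pm=\{|s_1\mp3\ell|\le\ell,\ |s_2|\le C_0\delta\}.$$
The frame **fits** a point $x\in\partial B$ if two conditions hold:

- the coordinates of $x$ satisfy $|s_1|\le\ell$ and $|s_2|\le\delta$;
- the tangent at $x$ makes an angle of at most $\delta/(10\ell)$ with the $s_1$-axis.

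In that case, by (9), $\partial B$ is locally a graph of height $O(\delta)$ over $|s_1|\le4\ell$. Fix $C_0$ so that this height is less than $C_0\delta/2$. Then in each plate, one of the two strips where $|s_2|>C_0\delta/2$ lies in $B$, and the other lies outside $B$.

**Measuring jumps.** On $(-1,1)^2$ choose smooth test functions $\eta_i^+$ supported where $s_2>1/2$, and $\eta_i^-$ supported where $s_2<-1/2$. Choose each family to be biorthogonal to the monomials of degree less than $\alpha$. Transport $\eta_i^--\eta_i^+$ affinely to a plate $P$, preserving its $L_1$ norm, and call the result $\eta_{i,P}$. Put
$$J_P(f)=\max_i|\langle f,\eta_{i,P}\rangle|.$$

Suppose $P$ belongs to a frame that fits $x$. Up to sign and an error $O(\sqrt\varepsilon)$, these moments are the coefficients of a Taylor polynomial of $g_1$, written in the normalized coordinates of $P$. A fixed dilate of $P$ contains the disc of radius $\delta$ about $x$. By (8) and (9), there is a constant $c_0>0$ such that
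$$J_{P^\pm}(f)\ge4c_0\mu\quad\text{whenever the frame fits a $\delta$-visible point.}\tag{10}$$
The $\eta_{i,P}$ annihilate polynomials of degree less than $\alpha$. So for any ribbon-free $\tilde f$ with edge $\partial\tilde B$,
$$J_P(\tilde f)\le C\sqrt\varepsilon<c_0\mu\quad\text{whenever }P\cap\partial\tilde B=\emptyset.\tag{11}$$

We next bound the cost of a moment. Project $\eta_{i,P}$ along a direction at angle $\phi$ to the $s_1$-axis. The result is a translate of $s^{-1}k(\cdot/s)$, where $s\asymp\ell|\sin\phi|+\delta$, and where $k$ has uniformly bounded support and derivatives. The function $|\nabla|k$ is bounded and decays quadratically. Hence
$$\|R^\sharp\eta_{i,P}\|_{L_1(\lambda)}\lesssim\int_0^{\pi}\frac{d\phi}{\ell|\sin\phi|+\delta}\lessapprox\frac1\ell .$$
Sample lines with density proportional to $|R^\sharp\eta_{i,P}|$, and weight the responses according to (3). With $\lessapprox\ell^{-2}\mu^{-2}$ queries, this estimates $\langle f,\eta_{i,P}\rangle$ to within $c_0\mu/2$, with negligible failure probability. We work on the event that all these estimates succeed.

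**Induction over scales.** Go through the scales from coarse to fine. At each scale, measure the moments on both plates of every frame in a list. Then select a ribbon-free $\tilde f$, with edge $\partial\tilde B$, whose moments agree with all the estimates made so far, each to within its own $c_0\mu$. Because $f$ is in the class, such an $\tilde f$ exists even in a fixed countable dense subset. If none exists, which requires a failed estimate, select arbitrarily.

We claim that the lists can be chosen so that every $\delta$-visible point is fitted by a listed frame. At the first scale $\ell=\delta\asymp r$, and $O(r^{-2})$ frames fit every position in $2D$ with every direction. This scale costs $\lessapprox r^{-4}\cdot r/\varepsilon=N$ queries.

Suppose the claim holds at scale $\delta$, and let $x$ be $\delta$-visible. By (10) and (11), $\partial\tilde B$ meets both plates of a frame that fits $x$, say at $x^+$ and $x^-$. The chord between these points has length $\asymp\ell$, and it makes an angle $O(\delta/\ell)$ with the $s_1$-axis.

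Because $\tilde f$ is ribbon-free, both points lie on a single graph. The chord therefore makes an angle $O(\ell^{\gamma-1})=O(\delta/\ell)$ with the tangent to $\partial\tilde B$ at $x^+$. We conclude that
$$\text{$x$ is within $C_1\delta$ of a point of $\partial\tilde B$, and the two tangents differ by at most $C_1\delta/\ell$.}\tag{12}$$
The constant $C_1$ does not depend on the scale or on the lists.

Now cut $\partial\tilde B\cap3D$ into $O(1/\ell)$ pieces, each contained in an arc of length $\ell$. For each piece, (12) confines $x$ to a rectangle of size $O(\ell)\times O(\delta)$. It also confines the tangent at $x$ to an interval of directions of length $O(\delta/\ell)$. A bounded number of frames of scale $\delta/2$ fit all these possibilities. Since every $\delta/2$-visible point is $\delta$-visible, the claim holds at the next scale.

Each scale after the first costs $\lessapprox\ell^{-3}\mu^{-2}\le N$ queries. The last selection agrees with the measurements of all scales, so its edge satisfies (12) at every scale. From now on $\tilde B$ denotes this last selection.

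### D.2 Replacing the edge by its estimate

**Lemma 6.** *There is an amplitude $G$, supported within $O(r)$ of $\partial\tilde B$, such that $\|\Delta_\delta(f-G\mathbf 1_{\tilde B})\|^2\lesssim\varepsilon$ at every fine scale $\delta$.*

*Proof.* As in Lemma 4(a), only the $O(1/r)$ squares $A$ that meet both $D$ and $\partial B$ matter. For such a square choose $x_0\in A\cap\partial B$, and let $D_A$ be the disc of radius $10r$ about $x_0$. Choose a small constant $c_2$, and then a large constant $C_2$.

If $\sup_{D_A}|g_1|\le C_2\sqrt{\varepsilon/r}$, then $\|\chi_Ag_1\|^2\lesssim\varepsilon r$. We discard such squares.

Otherwise, (8) shows that every point of $\partial B\cap D_A$ is visible at the scale in $(c_2r/2,\,c_2r]$. By (12), this arc lies within $C_1c_2r$ of $\partial\tilde B$. The tangents of both curves vary by $o(1)$ over distances $O(r)$. So near $A$ both curves are graphs over the tangent line at $x_0$, with slopes at most $1/2$ and vertical separation at most $r$. For a suitable choice of $B_A\in\{\tilde B,\tilde B^c\}$, the sets $B$ and $B_A$ differ in $A$ only between these two graphs.

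Consider a vertical segment of length $s$ that joins a point $x\in\partial B$ to $\partial\tilde B$. Then $\operatorname{dist}(x,\partial\tilde B)\ge s/2$. If $s\ge C\varepsilon$, then (12) shows that $x$ is not visible at some scale comparable to $s$. By (8), $|g_1|\lesssim\sqrt{\varepsilon/s}$ on the segment, so the integral of $g_1^2$ over it is $O(\varepsilon)$. The same bound is immediate if $s<C\varepsilon$. Integrating over the segments gives
$$\|\chi_Ag_1(\mathbf 1_B-\mathbf 1_{B_A})\|^2\lesssim\varepsilon r .$$

The squares have bounded overlap, so the total squared error from both kinds of squares is $O(\varepsilon)$.

Finally, replace $g_1$ by its Taylor polynomial $p_A$ on each retained square. We have $\mathbf 1_{\tilde B^c}=1-\mathbf 1_{\tilde B}$, and $\Delta_\delta(\chi_Ap_A)$ is negligible. The amplitude $G=\sum_A\pm\chi_Ap_A$ therefore has the required property. □

### D.3 Fitting the jump

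Fix a fine scale $\delta$, and let $u$, $\tau$ and $t$ be as in Section C.1. By Definition 2, we can write $G\mathbf 1_{\tilde B}=\sum_mG_m\mathbf 1_{\tilde B_m}$ with boundedly many terms. The $G_m$ are amplitudes, and the $\tilde B_m$ are *known* fragments.

If $\Lambda^2\delta/t>1$, let $U=\mathcal X$. Otherwise let $U=\mathcal X\cap\bigcup_m\mathrm{Tan}(\tilde B_m,\ell_*)$, with $\ell_*$ as in Section C.3. By (5) and Lemmas 4(c), 5 and 6,
$$\int_{U^c}u^2\,d\lambda\lesssim\tau,\qquad\lambda(U)\lessapprox\min\{1,\ \delta^2/t^2\}.$$
No search is needed to find this set.

Apply Lemma 1 to the pairs $(U,R\Delta(G'\mathbf 1_{\tilde B}))$, where $G'$ ranges over the amplitudes with coefficients discretized at mesh $N^{-C}$. The logarithm of the size of this family is $\lessapprox1/r$. By Lemma 6, the selected function, extended by zero outside $U$, satisfies (6).

Up to logarithms, the cost of this step is
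$$\frac{\min\{1/\delta,\ \delta/t^2\}}{r\varepsilon}.$$
Since $N=r^{-3}/\varepsilon$, it remains to show that the numerator is at most $r^{-2}$. This is clear if $\delta\ge r^2$ or $t=r$. In the remaining case,
$$\delta/t^2=\delta^{1-1/\gamma}\varepsilon^{-1/\gamma}\le r^{\,2-(2+2\alpha)/\gamma}\le r^{-2},$$
because $\alpha\le2\gamma-1$. The reduction of Section C.1 completes the proof. □
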